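# PEELING BY MINIMUM SPANNING CIRCLES: LIMIT SHAPE, FLUCTUATIONS AND APPLICATIONS FOR BALANCED DENSITIES ON A DISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta and Parui detect outliers by computing the minimum spanning circle of a data set, deleting its contact points, and repeating. We determine what this procedure computes on a large planar sample. The density is assumed to be smooth and positive on a closed disc, zero outside it, and to satisfy a balance condition. The condition holds if the density varies by a factor of at most two, or has a rotational symmetry of order at least three. We prove that the whole sequence of circles converges to a deterministic nested family, whose centers solve an ordinary differential equation. Away from the last layers the fluctuations are Gaussian of order $n^{-1/2}$. The last center is asymptotically normal at the slower rate $(\log n/n)^{1/2}$, with an isotropic covariance that depends only on the density at the limit point. The limit is unchanged by $o(n)$ outliers placed outside the disc, in general position and independently of the sample.

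*Keywords*: Minimum spanning circle; peeling; outlier detection; data depth; continuum limit; renewal; central limit theorem.

## 1. Introduction

The subject of this paper is *circle peeling*. One finds the minimum spanning circle (MSC) of a planar point set, deletes the points lying on it, and continues with the rest. This orders the data from the outside inwards and ends at a kind of bivariate median.

Datta and Parui [5] proposed the procedure for outlier detection. They observed that the successive radii fall sharply while outliers are removed and then become steady. The same idea of discarding the active constraints of an optimization problem appears in ellipsoidal trimming [15], in computer vision [12] and in scenario optimization [11]. To use such a procedure one should know what it does to the valid data. Consecutive circles need not be nested, and the number of steps is proportional to the sample size. It is therefore not evident, even for a uniform sample in a disc, that the circles do not drift away in a random direction.

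For peeling by convex hulls [1] the corresponding question has been answered. Dalal [4] found the order of the number of layers, Calder and Smart [2] found the limit shape, and Calka and Quilan [3] analyzed the first layers. That process is monotone: adding data never moves a point to an earlier layer. Circle peeling is not. Among $(\pm1,0)$ and $(0,-0.9)$, the last point is in the second layer, and it moves to the first when $(0,5)$ is added. For spanning circles, the closest results are those of Henze and Klatt [7] and Henze [6]. They describe the *first* ball of a spherically symmetric sample, in any dimension, through a limiting Poisson process. We know of no earlier limit theorem for the whole peeling.

We prove such a theorem for balanced densities on a disc. The main step shows that the peeling forgets its past: after a number of steps with an exponential tail, some circle lies inside all the earlier ones. Renewal times of this kind are familiar from random walks in random environments [13]. Our proof that they occur uses a quadratic energy, as in the stability theory of queueing networks [14], and a drift argument over state-dependent time windows [10]. The geometric input is that a non-obtuse triangle contains its orthocenter.

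Section 2 describes the algorithm and states the results. Section 3 analyzes one renewal cycle, and Sec. 4 proves convergence. Outlier detection and estimation are treated in Sec. 5.

## 2. The Peeling Algorithm and Its Limit

Let $S$ be a finite planar set with no four points on a circle.

**The Algorithm PEEL**

Step 1. Set $k=1$.

Step 2. Find the smallest closed disc $B_k$ containing $S$. Let $W_k$ be its center and $r_k$ its radius.

Step 3. Delete from $S$ the points on the boundary of $B_k$. They form *layer* $k$.

Step 4. If $S$ is empty, output $\widehat W=W_k$. Otherwise increase $k$ and return to Step 2.

Write $\mathbb S$ for the unit circle, with arc length $du$. For $x=(t,y)\in\mathbb R\times\mathbb R^2$ and $u\in\mathbb R^2$ put

$$a(u)=(1,u),\qquad \ell_x(u)=a(u)\cdot x=t+y\cdot u,\qquad \|x\|=|t|+|y|.$$

**Definition 1.** A *profile* is a positive Lipschitz function $\phi$ on $\mathbb S$. It is *balanced* if

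$$\beta(\phi)=\min_{e\in\mathbb S}\int(1+u\cdot e)(3u\cdot e-1)\,\phi(u)\,du>0. \tag{1}$$

Near a large circle, peeling is described by the following *flat model*. Take a Poisson process on $\mathbb S\times(0,\infty)$ with intensity $\phi(u)\,du\,dh$, and put $x_0=0$. For $k\ge1$ let $x_k=(t_k,y_k)$ maximize $t$ subject to $\ell_x(u)\le h$ for every remaining point $(u,h)$. Almost surely the maximizer is unique, and exactly three constraints are tight. Delete these three points and continue. Write $\ell_k=\ell_{x_k}$, and define

$$\tau=\min\{k\ge1:\ \ell_k\ge\ell_j\text{ on }\mathbb S\text{ for all }0\le j<k\},$$

$$v(\phi)=\frac{E y_\tau}{E t_\tau},\qquad \Sigma(\phi)=\frac{E[(y_\tau-vt_\tau)(y_\tau-vt_\tau)^{\mathsf T}]}{E t_\tau}. \tag{2}$$

**Theorem 1.** *If $\phi$ is balanced, then $\tau$ and $\|x_\tau\|$ have exponential tails, $|v(\phi)|<1$, and $\Sigma(\phi)$ is positive definite. On balanced profiles, $v$ and $\Sigma$ are analytic with respect to the uniform norm.*

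Both quantities are equivariant under rotations. Rescaling $h$ gives $v(s\phi)=v(\phi)$ and $\Sigma(s\phi)=\Sigma(\phi)/s$. In particular $v(1)=0$ and $\Sigma(1)=\sigma^2I$ for an absolute constant $\sigma>0$.

Let $F$ be a probability distribution on the closed unit disc $\mathbb D$. We assume throughout that its density is the restriction of a function $f$ that is positive and $C^2$ near $\mathbb D$. Put $f_{W,r}(u)=f(W+ru)$ and $b(W,r)=v(f_{W,r})$. The limit equation, solved for decreasing $r$, is

$$W'(r)=b(W(r),r),\qquad W(1)=0. \tag{3}$$

**Definition 2.** The density is *balanced* if (3) has a solution on $[0,1]$ along which all the profiles $f_{W(r),r}$ are balanced.

By Theorem 1 this solution is unique, and the discs $D(r)$ with center $W(r)$ and radius $r$ are strictly nested. They shrink to $W^*=W(0)$.

**Proposition 1.** *The density is balanced in each of the following cases.*

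(a) *$\max_{\mathbb D}f\le2.1\min_{\mathbb D}f$.*

(b) *$f$ is invariant under a rotation about the origin of order at least three. This includes all radial $f$.*

Our main result is the following.

**Theorem 2.** *Apply PEEL to $n$ independent points from a balanced density, and let $n\to\infty$.*

(a) *The circles converge to the family $D(r)$:*

$$\max_k|W_k-W(r_k)|=O_P\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad \max_k\Big|F(D(r_k))-1+\frac{3k}{n}\Big|\xrightarrow{P}0.$$

(b) *Let $W^{(n)}(r)$ be the center of the first disc of radius at most $r$. For each $r_0>0$, the process $\sqrt n\,(W^{(n)}-W)$ converges weakly on $[r_0,1]$ to the solution of*

$$X(r)=Z(r)-\int_r^1\partial_Wb(W(\rho),\rho)\,X(\rho)\,d\rho .$$

*Here $Z$ is a continuous centered Gaussian process with independent increments, and*

$$\operatorname{Cov}Z(r)=\int_r^1\Sigma(f_{W(\rho),\rho})\,\frac{d\rho}{\rho}.$$

(c) *The last center satisfies*

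$$\sqrt{\frac n{\log n}}\,(\widehat W-W^*)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{\sigma^2}{2f(W^*)}I\Big).$$

## 3. Analysis of a Peeling Cycle

We first show that a large failure of nesting is halved with high probability (Lemma 2). We deduce that exact nesting occurs quickly (Lemma 3), and then compare a cycle with the flat model (Lemma 4). The following standard facts will be used.

**Result 1.** A disc containing $S$ is the smallest one if and only if its center lies in the convex hull of its contact points. With two contact points, the unit normals at them sum to zero. With three, the normals form a non-obtuse triangle inscribed in $\mathbb S$, and their sum is its orthocenter. In either case the mean of the normals has length at most $1/3$.

**Result 2.** Suppose the input consists of independent, identically distributed points with a density on a disc $B_0$, and possibly some fixed points. Given the first $k$ layers, the surviving random points are independent, with the original law conditioned on $Q_k=B_0\cap\dots\cap B_k$. Indeed, by Result 1 the only condition imposed on a survivor is that it lie in the interior of $Q_k$. The same holds at stopping times. In the flat model, the survivors likewise form a Poisson process above the graph of $\max_{0\le j\le k}\ell_j$.

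**Result 3** (martingale central limit theorem; [8], Theorem VIII.3.33). Let $\zeta_{n,i}$ be vector martingale differences bounded by constants that tend to zero. Let $i_n(s)$ be finite stopping times, nondecreasing and right-continuous in $s$. Suppose that, for each $s$, the sum of the conditional covariances up to $i_n(s)$ converges in probability to $G(s)$, where $G$ is continuous and deterministic and $G(0)=0$. Then $\sum_{i\le i_n(s)}\zeta_{n,i}$ converges weakly to the continuous centered Gaussian process with independent increments and covariance $G$.

### 3.1. Setting

Fix $A\ge1$. Let $\mathcal F_A$ consist of the $A$-Lipschitz functions $\psi:\mathbb D\to[1/A,A]$ whose boundary profile $\phi=\psi|_{\mathbb S}$ has $\beta(\phi)\ge1/A$. In this section the positive constants $c,C$ depend only on $A$.

Take $m$ independent points with density proportional to $\psi\in\mathcal F_A$, where $m$ is large. Magnify the plane by $N=m/\int_{\mathbb D}\psi$. The points then lie in a disc $B_0$ of radius $N$ and have mean measure

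$$\mu(dP)=N^{-1}\psi(P/N)\,dP.$$

We also allow finitely many fixed *outliers* outside $B_0$, no four on a circle.

Relative to a disc with center $W$ and radius $N'$, give the point $W+(N'-h)u$ the coordinates $(u,h)$. Give the disc with center $W-y$ and radius $N'-t$ the coordinates $x=(t,y)$. The point lies in this disc exactly when $|(N'-h)u+y|\le N'-t$. This always implies $h\ge\ell_x(u)$. For $\|x\|\le N'/4$, the boundary of the disc is a graph

$$h=\ell_x(u)+O(\|x\|^2/N'), \tag{4}$$

and its normal at $(u,h)$ is $u+O(\|x\|/N')$.

Let $x_k$ be the coordinates of $B_k$ relative to $B_0$, and write $\ell_k=\ell_{x_k}$. Note that $B_k\subseteq B_j$ holds exactly when $\ell_k\ge\ell_j$ on $\mathbb S$.

**Definition 3.** The *defect* of layer $k$ is $\max_{0\le j\le k}\max_{\mathbb S}(\ell_j-\ell_k)$. A layer $k\ge1$ of defect zero is a *renewal*. The peeling *has scale* $\lambda$ after layer $k$ if the defect is at most $\lambda$ and at most $\lambda$ outliers survive.

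If the defect is at most $\lambda$, then reducing the radius of $B_k$ by $\lambda$ gives a disc inside $Q_k$. At a renewal, $Q_k=B_k$ and no outlier survives.

The balance condition enters only through the next lemma. Put $\Gamma=\int aa^{\mathsf T}\phi\,du$, a positive definite matrix.

**Lemma 1.** *There is $c>0$ such that $a(u)^{\mathsf T}\Gamma^{-1}a(w)\ge c$ whenever $|u|\le1$ and $|w|\le\frac13+c$.*

**Proof.** By compactness of $\mathcal F_A$ it suffices to prove strict positivity for $|w|\le1/3$. Let $x=(t,y)=\Gamma^{-1}a(w)$, so that $\int\ell_x\phi=1$ and $\int u\ell_x\phi=w$. We must show $t>|y|$. This is clear if $y=0$. Otherwise put $\zeta=u\cdot y/|y|$. Then

$$\int(3\zeta-1)\ell_x\phi=3w\cdot y/|y|-1\le0. \tag{5}$$

Suppose $t\le|y|$, so that $\ell_x=|y|(1+\zeta)-\gamma$ with $\gamma\ge0$. If $\int(3\zeta-1)\phi\le0$, then (1) makes the left side of (5) positive. If $\int(3\zeta-1)\phi>0$, then $3\zeta-1$ and $\ell_x$ are increasing functions of $\zeta$ with positive $\phi$-means. The left side is then positive by Chebyshev's correlation inequality. Both cases contradict (5). □

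### 3.2. Halving the defect

**Lemma 2.** *There are constants $1\le T\le L$, $\lambda_0\ge1$ and $\kappa>0$ with the following property. Suppose the peeling has scale $\lambda\ge\lambda_0$ after layer $k$, and $k,\lambda,\|x_k\|\le\kappa N$. Put $\Delta=\max_{j\le T\lambda}\|x_{k+j}-x_k\|$. Conditionally on the first $k$ layers:*

(a) *$P(\Delta>s)\le Ce^{-cs}$ for $L\lambda\le s\le L\kappa N$.*

(b) *With probability at least $1-Ce^{-c\lambda}$, we have $\Delta\le L\lambda$, and one of the next $T\lambda$ layers has defect at most $\lambda/2$ and its disc inside $B_0$.*

**Proof.** We choose $T$ to be a large perfect square, then $L=C_0T$ with $C_0$ large, then a small mesh $\eta$, and finally $\lambda_0$ large and $\kappa$ small.

Both $\mu(Q_k)$ and the number of surviving sample points are $m(1+O(\kappa))$. Consider the points of $Q_k$ within distance $O(L\kappa N)$ of $\partial B_k$. By Result 2, in coordinates relative to $B_k$, the survivors there have intensity

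$$(1+O(L\kappa))\,\phi(u)\,du\,dh. \tag{6}$$

(a) The radii do not increase, so later discs have $t\ge0$ relative to $B_k$. If such a disc has $\|x\|>s$, then $\ell_x>s/2$ on an arc of length $2\pi/3$. This arc contains one of six fixed arcs of length $\pi/3$. All survivors over that fixed arc with $\lambda<h<s/2$ must have been deleted. Their number is binomial with mean at least $cs$, whereas at most $3T\lambda\le3s/C_0$ points have been deleted. Chernoff's bound proves (a).

(b) Let $B'$ be $B_k$ with its radius reduced by $\lambda$, so that $B'\subseteq Q_k$. Call the survivors inside $B'$ *regular* and the others *irregular*. For the rest of this proof, use coordinates relative to $B'$, divide $h$ and $x$ by $\lambda$, and give each point mass $1/\lambda$. Renumber the coming layers $1,2,\dots$, and put $x_0=0$. Then $-1\le t_1\le t_2\le\cdots$.

Let $p_j$ be the mass of layer $j$ and $q_j$ the mass of its irregular points. Put $s_j=p_1+\dots+p_j$, and let $K$ be the last index with $s_K\le T$. Each layer has at least two points, so $K\le T\lambda$. Define

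$$H_j=\max(0,\ell_1,\dots,\ell_j),\qquad \alpha_j=\frac1\lambda\sum_{(u,h)\text{ regular in layer }j}a(u).$$

*The good event.* Divide $\mathbb S\times[0,L+2]$ into a fixed grid of mesh $\eta$. By (a), (6) and Chernoff's bound, the following hold with probability at least $1-Ce^{-c\lambda}$:

- $\Delta\le L\lambda$;
- the irregular points have total mass at most $9A$;
- each grid cell has mass within a factor $1\pm\eta$ of its $\phi\,du\,dh$ measure.

The rest of the argument is deterministic on this event.

Each $H_j$ is $(L+1)$-Lipschitz and bounded by $L+1$. By (4), the regular points in the first $j$ layers are those on or below a curve within $\eta$ of the graph of $H_j$. Also, a point of layer $i$ has $|h-\ell_i(u)|\le\eta$. Summing $a(u)$ and $h$ cell by cell gives, for $\eta$ small enough and all $j\le K$,

$$\Big|\sum_{i\le j}\alpha_i-\int aH_j\phi\Big|\le\frac1T,\qquad \Big|\sum_{i\le j}\alpha_i\cdot x_i-\frac12\int H_j^2\phi\Big|\le\frac1T. \tag{7}$$

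Let $\bar u_j$ be the mean of $u$ over layer $j$. By Result 1 and the choice of $\lambda_0$ and $\kappa$,

$$\alpha_j=p_ja(\bar u_j)+O(q_j),\qquad |\bar u_j|\le\tfrac13+\tfrac1T,\qquad p_j\le\tfrac1T. \tag{8}$$

From here to the end of the proof, $c$ and $C$ do not depend on $T$.

*Projection.* Put

$$z_j=\Gamma^{-1}\int aH_j\phi,\qquad g_j=\int(H_j-\ell_j)\phi\ge0 .$$

Thus $\ell_{z_j}$ is the orthogonal projection of $H_j$ onto the affine functions in $L^2(\phi)$. We have $z_j-x_j=\Gamma^{-1}\int a(H_j-\ell_j)\phi$ and $H_j\ge\ell_j$. Lemma 1 therefore gives

$$\|z_j-x_j\|\le Cg_j,\qquad a(w)\cdot(z_j-x_j)\ge cg_j\quad\text{for }|w|\le\tfrac13+\tfrac1T. \tag{9}$$

*Energy.* By (7), $\Gamma z_j$ is within $1/T$ of $\sum_{i\le j}\alpha_i$. Expand the quadratic form of this sum, using $|\alpha_i|\le C/T$ and $\sum_{i\le K}|\alpha_i|\le CT$. This gives the first inequality in

$$\sum_{j\le K}\alpha_j\cdot z_j-C\ \le\ \tfrac12z_K^{\mathsf T}\Gamma z_K\ \le\ \tfrac12\int H_K^2\phi\ \le\ \sum_{j\le K}\alpha_j\cdot x_j+1 .$$

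The second holds because projection reduces the norm, and the third follows from (7). By (8) and (9), $\alpha_j\cdot(z_j-x_j)\ge cp_jg_j-Cq_jg_j$. Since $\sum q_j\le9A$, we obtain

$$\sum_{j\le K}p_jg_j\le C\big(1+\max_{j\le K}g_j\big). \tag{10}$$

*Slow growth.* By (9) with $w=0$, the first coordinate of $z_j-x_j$ lies between $cg_j$ and $Cg_j$. The $t_j$ are nondecreasing and at least $-1$. Hence (7) yields

$$g_j\le C(1+s_j),\qquad g_j\le C(g_i+s_j-s_i+1/T)\quad(1\le i\le j).$$

For $0<\rho\le s_j$, average the second inequality with weights $p_i$ over the layers with $s_j-\rho<s_i\le s_j$. These have total mass at least $\rho$, so

$$g_j\le C\Big(\frac1\rho\sum_{s_j-\rho<s_i\le s_j}p_ig_i+\rho+\frac1T\Big). \tag{11}$$

Take $\rho$ to be a large constant, and use $g_j\le C(1+s_j)$ when $s_j<\rho$. Then (10) and (11) give $\max g_j\le\frac12\max g_j+C$. Consequently

$$\max_{j\le K}g_j\le C,\qquad \sum_{j\le K}(p_jg_j+q_j)\le C. \tag{12}$$

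*Choice of the layer.* Divide $(0,T]$ into $\sqrt T$ equal intervals. By (12), one of them, $I$, satisfies $\sum_{s_j\in I}(p_jg_j+q_j)\le C/\sqrt T$. By (11) with $\rho=T^{-1/4}$, we have $g_j\le CT^{-1/4}$ whenever $s_j$ is in the second half of $I$.

Let $l$ be the last layer with $s_l\in I$. By (7)–(9) and Lemma 1, for $0\le j<l$ and $u\in\mathbb S$,

$$\ell_l(u)-\ell_j(u)\ge c(s_l-s_j)-C\Big(g_j+g_l+\sum_{j<i\le l}q_i+\frac1T\Big).$$

If $s_j$ is in the second half of $I$, the right side is at least $-CT^{-1/4}\ge-1/2$. Otherwise it is at least $c\sqrt T/3-C>0$.

The case $j=0$ shows that the disc of layer $l$ lies in $B'$. It therefore lies in $B_0$ and in all discs from before the renumbering. Its defect, in the original units, is at most $\lambda/2$. □

### 3.3. Renewal

**Lemma 3.** *Suppose the peeling has scale $V$ after layer $k\ge0$, and $k,\|x_k\|\le V$. Let $s\le cN$. With conditional probability at least $1-Ce^{CV-cs}$ there is a renewal $k'\in(k,s]$ such that $\|x_j\|\le s$ for $k\le j\le k'$.*

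**Proof.** We proceed in stages. We keep a scale $\lambda$ and a number $J$ that bounds the current layer index and all $\|x_j\|$ since layer $k$. Initially $J=V$ and $\lambda=V+\lambda_1+1$, where $\lambda_1\ge\lambda_0$ is chosen below.

A stage ends in *success* at the first layer whose defect is at most $\lambda/2$ and whose disc lies in $B_0$, provided the displacement in the stage has not exceeded $L\lambda$. If this does not happen within $\lfloor T\lambda\rfloor$ layers, it ends there in *failure*. The end of a stage is thus a stopping time. Put $Y=0$ on success and $Y=\min\{\max(\Delta,L\lambda),\kappa N\}$ on failure. Update

$$J'=J+L\lambda+Y,\qquad \lambda'=\lambda/2+\lambda_0+3Y.$$

Abandon the construction once $U=J+4L\lambda$ exceeds $\kappa N$. Until then $J'$ and $\lambda'$ have the required properties, since the defect after a failure is at most $\lambda+2\Delta$.

By Lemma 2, the conditional tail of $Y$ is at most $Ce^{-cs}$, uniformly in $\lambda$. Moreover

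$$U'-U=-L\lambda+\xi,\qquad \xi=4L\lambda_0+(12L+1)Y\ge0 .$$

So there is $C_1$ such that, conditionally on the past, $Ee^{\theta\xi}\le e^{C_1\theta}$ for all small $\theta>0$. Choose $\lambda_1\ge\lambda_0$ with $L\lambda_1\ge C_1$. Then $Ee^{\theta(U'-U)}\le1$ whenever $\lambda>\lambda_1$.

Suppose a stage begins with $\lambda\le\lambda_1$. Failures only increase $\lambda$, so a success has already occurred and no outlier survives. In coordinates relative to the current disc, fix three small boxes around the points $(u,\lambda_1+1)$, with $u$ at the vertices of an equilateral triangle. Consider the event that each box holds one survivor and no other survivor has $h\le\lambda_1+2$. By Result 2 and (6), it has probability at least a constant $p>0$. On this event the next layer is a renewal, at distance at most $\lambda_1+2$, and we terminate.

Choose $\theta$ so small that $e^{C_1\theta}-p\le1$. Then $e^{\theta U}$, replaced by zero upon termination, is a supermartingale. For $s\le\kappa N$, the probability that $U$ exceeds $s-\lambda_1-2$ before termination is therefore at most $Ce^{CV-\theta s}$. Since $J$ grows by at least one in each stage, termination occurs in all other cases. □

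### 3.4. Comparison with the flat model

Assume now that there are no outliers. The *cycle* consists of the layers up to the first renewal, whose index we again call $\tau$. Let $M$ be the number of points deleted in it. Call the cycle *$R$-short* if $\tau\le R$ and $\|x_j\|\le R$ for all $j\le\tau$. Lemma 3 with $V=0$ gives

$$P(\text{the cycle is not }R\text{-short})\le Ce^{-cR}\qquad(R\le cN). \tag{13}$$

**Lemma 4.** *Let $2\le R\le N^{1/6}$. The probability of an $R$-short cycle containing a two-point layer is $O(R^3/N)$. On $R$-short cycles, the laws of $(x_1,\dots,x_\tau,M)$ in the disc and in the flat model differ by $O(R^6/N)$ in total variation.*

**Proof.** A two-point layer with $\|x\|\le R$ requires two sample points with $h=O(R)$ whose directions are antipodal up to $O(R/N)$. The expected number of such pairs is $O(R^3/N)$.

Condition on $k\le R$ three-point layers with $\|x_j\|\le R$, and put $H=\max_{0\le j\le k}\ell_j$. Describe the next layer by $x$ and its three normals, in random order. Put

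$$\Theta=\tfrac16\,|\det(a(u_1),a(u_2),a(u_3))|\ \mathbf 1[0\in\operatorname{conv}(u_1,u_2,u_3)].$$

In the flat model, the Mecke formula [9] and the substitution $h_i=\ell_x(u_i)$ give the density

$$\Theta\prod_{i=1}^3\Big(\phi(u_i)\mathbf 1[\ell_x(u_i)>H(u_i)]\Big)\exp\Big(-\int(\ell_x-H)_+\phi\Big). \tag{14}$$

In the disc the contact points are $P_i=-y+(N-t)u_i$, and the Jacobian is $(N-t)^3|\det(a(u_i))|$. Let $m'=m-3k$, and let $B_x$ be the disc with coordinates $x$. By Results 1 and 2 the density is

$$\Theta\prod_{i=1}^3\Big(\frac{(m'-i+1)(N-t)\psi(P_i/N)}{N\mu(Q_k)}\mathbf 1[P_i\in Q_k]\Big)\Big(1-\frac{\mu(Q_k\setminus B_x)}{\mu(Q_k)}\Big)^{m'-3}.$$

Let $\|x\|\le R$. Then $\mu(Q_k)=m+O(R)$, and (4) gives

$$\mu(Q_k\setminus B_x)=\int(\ell_x-H)_+\phi+O(R^2/N).$$

Apart from the indicators, corresponding factors in the two densities are therefore bounded and differ by $O(R^2/N)$. The indicators agree unless $|\ell_x(u_i)-H(u_i)|\le CR^2/N$ for some $i$. For fixed $y,u_1,u_2,u_3$, this confines $t$ to a set of length $O(R^2/N)$. So the densities differ by $O(R^5/N)$ in $L^1$ over $\|x\|\le R$. Summing over at most $R$ steps proves the lemma. □

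**Proof of Theorem 1.** Extend $\phi$ to some $\psi\in\mathcal F_A$. Letting $m\to\infty$ in Lemma 4 transfers (13) to the flat model. This gives the exponential tails.

We always have $|y_\tau|\le t_\tau$. By (14), on $\{\tau=1\}$ the vector $x_\tau$ has a positive density throughout $\{|y|<t\}$. Hence $|v|<1$ and $\Sigma$ is positive definite.

Multiply (14) over a cycle. The exponents add up to $-\int\ell_\tau\phi$. The law of a finite cycle for another profile $\phi'$ therefore has, relative to that for $\phi$, the density

$$\prod_{(u,h)\text{ deleted}}\frac{\phi'(u)}{\phi(u)}\ \exp\Big(-\int\ell_\tau(\phi'-\phi)\Big). \tag{15}$$

This expression is analytic in $\phi'$. For complex $\phi'$ with $\|\phi'-\phi\|_\infty\le\varepsilon$, its modulus is at most $e^{C\varepsilon(\tau+\|x_\tau\|)}$. Dominated convergence shows that the expectations in (2) are analytic. □

The expectation of (15) is at most one, with equality at $\phi'=\phi$. Differentiate along $\phi'=(1+s\chi)\phi$ for Lipschitz $\chi$. This gives

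$$E\sum_{(u,h)\text{ deleted}}\chi(u)=E\int\chi\,\ell_\tau\phi,\qquad\text{and in particular}\quad 3E\tau=E\int\ell_\tau\phi. \tag{16}$$

**Proof of Proposition 1.** The kernel in (1) is

$$(1+\cos\theta)(3\cos\theta-1)=\tfrac12(1+4\cos\theta+3\cos2\theta).$$

Its integral is $\pi$, and its negative part has integral $\frac{10\sqrt2}3-\arccos(-\frac13)<2.81$. Thus $1\le\phi\le2.1$ implies $\beta(\phi)\ge\pi-1.1\times2.81>0$.

In case (a), every circle in $\mathbb D$ therefore has a balanced profile. Since $|v|<1$, the circles given by (3) stay in $\mathbb D$, and the solution continues to $r=0$.

In case (b), the first and second harmonics of $f_{0,r}$ vanish, so this profile is balanced. Equivariance gives $v(f_{0,r})=0$, and $W\equiv0$ solves (3). □

**Remark.** Every layer of the flat model meets every semicircle. By (16), each semicircle thus carries at least a third of the measure $(1+v\cdot u)\phi\,du$. Consider a profile with values in $[1,2.1]$ that is close in $L^1$ to $1$ on one semicircle and to $2.1$ on the other. It must have $v\ne0$, so the limit circles are in general not concentric. For a profile close in $L^1$ to the indicator of a quarter circle, no $v$ with $|v|\le1$ meets the requirement. Hence Theorem 1 fails without some condition of balance.

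## 4. Convergence of the Peeling Algorithm

We now prove Theorem 2. Constants may depend on $f$. Choose $\varepsilon>0$ such that $b$ is $C^2$ on the tube $|W-W(r)|\le\varepsilon$, $0\le r\le1$, and the functions $q\mapsto f(W+rq)$ from this tube lie in one class $\mathcal F_A$.

### 4.1. The chain of renewals

In this section the index $i$ counts renewals, with $i=0$ standing for $\mathbb D$. At renewal $i$ let $B_{(i)}$ be the disc, $W_{(i)}$ its center, $r_{(i)}$ its radius, $\phi_i$ its profile and $m_i$ the number of survivors. Put

$$\nu_i=\frac{m_i}{F(B_{(i)})},\qquad \delta_i=\frac1{\nu_ir_{(i)}},\qquad d_i=W_{(i)}-W(r_{(i)}).$$

By Result 2 the next cycle is that of Sec. 3, with $N=\nu_ir_{(i)}^2\asymp m_i$ and unit of length $\delta_i$. Write $\tilde x_i=(\tilde t_i,\tilde y_i)$ for its endpoint and $M_i$ for the number of points it deletes. Then

$$r_{(i+1)}=r_{(i)}-\delta_i\tilde t_i,\qquad W_{(i+1)}=W_{(i)}-\delta_i\tilde y_i,\qquad m_{i+1}=m_i-M_i.$$

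Put $m_*=\sqrt{\log n}$. Stop the chain when $m_i<m_*$, or $\nu_i/n\notin[\frac12,2]$, or $|d_i|>\varepsilon$. If a cycle is not $(\log m_i)^2$-short, replace its increments by zero and stop as well. Before stopping,

$$r_{(i)}\asymp\sqrt{m_i/n},\qquad \delta_i\asymp(nm_i)^{-1/2}.$$

The $m_i$ are distinct integers, so sums over cycles can be bounded by sums over $m_*\le m\le n$. In particular, (13) shows that a cycle which is not short occurs with probability at most $\sum_{m\ge m_*}Ce^{-c\log^2m}=o(1)$. Within a short cycle, centers and radii move by at most

$$\delta_i\log^2m_i=o(n^{-1/2}), \tag{17}$$

uniformly in $i$.

Let $E_i$ denote expectation given the past at renewal $i$. By (13), the conditional moments of $(\tilde x_i,M_i)$ of each fixed order are bounded. By Lemma 4 and Theorem 1, those of orders one and two equal the moments of $(x_\tau,3\tau)$ for the profile $\phi_i$, up to $O(m_i^{-3/4})$.

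### 4.2. The limit shape

By (4),

$$\log\frac{\nu_{i+1}}{\nu_i}=\frac1{m_i}\Big(\int\ell_{\tilde x_i}\phi_i-M_i\Big)+O\Big(\frac{M_i^2+\|\tilde x_i\|^2}{m_i^2}\Big).$$

By (16), this has conditional mean $O(m_i^{-7/4})$. Its conditional second moment is $O(m_i^{-2})$. Both bounds sum to $o(1)$. Since $\nu_0=n$, Doob's inequality gives

$$\max_i|\nu_i/n-1|\xrightarrow{P}0. \tag{18}$$

Next put $\xi_i=-\delta_i(\tilde y_i-\tilde t_iv(\phi_i))$. Taylor's formula and (3) give

$$d_{i+1}-d_i=\xi_i-\delta_i\tilde t_i\big[b(W_{(i)},r_{(i)})-b(W(r_{(i)}),r_{(i)})\big]+O(\delta_i^2\tilde t_i^2).$$

By the definition of $v$, we have $|E_i\xi_i|\le Cn^{-1/2}m_i^{-5/4}$, which sums to $o(n^{-1/2})$. Also $\sum\delta_i^2\le C\log n/n$. With the martingale $Z_j=\sum_{i<j}(\xi_i-E_i\xi_i)$ we obtain, uniformly in $j$,

$$d_j=Z_j-\sum_{i<j}(r_{(i)}-r_{(i+1)})\big[b(W_{(i)},r_{(i)})-b(W(r_{(i)}),r_{(i)})\big]+o_P(n^{-1/2}). \tag{19}$$

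The bracket is $O(|d_i|)$, and the decrements of the radius sum to at most one. The inequalities of Doob and Gronwall now give

$$\max_j|d_j|=O_P\big(\sqrt{\log n/n}\big). \tag{20}$$

By (18) and (20), with probability tending to one the chain stops because $m_i<m_*$. At that moment $m_i\ge m_*/2$, so the radius is

$$r_{\rm end}\asymp\sqrt{m_*/n}=o\big(\sqrt{\log n/n}\big). \tag{21}$$

All later discs have their centers in this disc and have smaller radii. Together with (17) and (20), this proves the first assertion of (a).

By Lemma 4, the expected number of two-point layers before stopping is at most $C\sum_{m\le n}(\log m)^8/m=o(n)$. So the number of survivors after layer $k$ is $n-3k+o_P(n)$, uniformly in $k$. At renewals, (18) and (20) show that it is also $nF(D(r_k))+o_P(n)$. A short cycle deletes $O(\log^2n)$ points, and fewer than $m_*$ remain at the end. The second assertion of (a) follows.

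### 4.3. The fluctuations

The moment comparison in Sec. 4.1 gives

$$\operatorname{Cov}_i(\xi_i)=\delta_i^2\big(\Sigma(\phi_i)E_i\tilde t_i+O(m_i^{-3/4})\big).$$

Multiply by $n$ and sum, recalling that $n\delta_i^2\asymp1/m_i$. The error terms contribute $o(1)$. Replacing $E_i\tilde t_i$ by $\tilde t_i$ changes the sum by a martingale of variance $O(\sum m_i^{-2})=o(1)$. Hence, uniformly in $j$,

$$n\sum_{i<j}\operatorname{Cov}_i(\xi_i)=\sum_{i<j}\frac n{\nu_i}\,\Sigma(\phi_i)\,\frac{r_{(i)}-r_{(i+1)}}{r_{(i)}}+o_P(1). \tag{22}$$

The ratios $r_{(i+1)}/r_{(i)}$ tend to one uniformly. By (17), the increments of $\sqrt nZ_j$ are bounded by constants tending to zero.

*Proof of* (b). Stop (22) at the first renewal of radius at most $r$, where $r\ge r_0$, or when the chain stops if that is earlier. By (18) and (20), the sum converges in probability to $\int_r^1\Sigma(f_{W(\rho),\rho})\,d\rho/\rho$. By Result 3, the martingale $\sqrt nZ_j$, indexed by the radius, converges to $Z$.

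By (20), the bracket in (19) equals $\partial_Wb(W(r_{(i)}),r_{(i)})\,d_i+O_P(\log n/n)$, uniformly in $i$. Thus $\sqrt n\,d_j$, interpolated as a step function of the radius, satisfies the linear integral equation in (b) with input $\sqrt nZ_j+o_P(1)$. The solution depends continuously on the input in the uniform norm. Finally, (17) extends the conclusion from renewals to all layers.

*Proof of* (c). As $\rho\to0$,

$$\Sigma(f_{W(\rho),\rho})\to\sigma^2I/f(W^*).$$

By (21), $\log(1/r_{\rm end})\sim\frac12\log n$. For $0\le s\le1$, stop (22) at radius $n^{-s/2}$ or at the end of the chain, whichever comes first. After division by $\log n$, it converges in probability to $s\sigma^2I/(2f(W^*))$. By Result 3, the terminal value of $\sqrt{n/\log n}\,Z_j$ has the normal limit stated in (c).

It remains to discard the sum in (19). The terms with $r_{(i)}\ge r_0$ contribute $O_P(n^{-1/2})$, by (b). The others contribute at most $Cr_0\max_j|d_j|$. Since $r_0$ is arbitrary, (20) shows that the sum is $o_P(\sqrt{\log n/n})$. Lastly, $\widehat W-W^*$ differs from the terminal $d_j$ by at most $2r_{\rm end}$, which is negligible by (21). □

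## 5. Applications

### 5.1. Outlier detection

Theorem 2(a) identifies the graph of successive radii for an uncontaminated sample from a balanced density. After $sn$ layers, $0<s<1/3$, the radius tends to the unique solution of $F(D(r))=1-3s$. The next theorem shows that the peeling returns to the same family of circles after dealing with outliers, however far away they lie.

**Theorem 3.** *For each balanced density there are $\varepsilon_0,C>0$ with the following property. Add to a sample of size $n$ any $n_0\le\varepsilon_0n$ points outside $\mathbb D$, chosen independently of the sample, no four on a circle. Put $\eta=((n_0+\log n)/n)^{2/3}$. With probability tending to one, all the added points are deleted within the first $Cn\eta$ layers. Moreover,*

$$\max_{k\ge Cn\eta}|W_k-W(r_k)|+|\widehat W-W^*|\le C\eta+O_P\big(\sqrt{\log n/n}\big).$$

*In particular, $\widehat W\to W^*$ in probability if $n_0=o(n)$. If $n_0=o(n^{1/4})$, the limit law of Theorem* 2(c) *is unchanged.*

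**Proof.** Condition on the outliers. By Result 1, a layer of radius greater than one contains an outlier. So the first layer $k_0$ of radius at most one has $k_0\le n_0+1$. Each of $B_1,\dots,B_{k_0}$ contains all but at most $3n_0$ sample points.

A cap of depth $C_2\eta$, cut from $\mathbb D$ by a line, contains one of $O(n)$ fixed caps of half that depth. The expected number of sample points in each of these is at least $cC_2^{3/2}(n_0+\log n)$. For large $C_2$, Chernoff's bound shows that with probability tending to one they all hold more than $3n_0$ points.

On this event each of $B_1,\dots,B_{k_0}$ contains the disc of radius $1-C_2\eta$ about the origin, since otherwise a separating line would cut off a whole cap. As $r_{k_0}\le1$, the center and radius of $B_{k_0}$ are within $C_2\eta$ of those of $\mathbb D$. After magnification, the hypotheses of Lemma 3 thus hold at the stopping time $k_0$ with $V=O(n\eta)$, with probability tending to one.

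Apply that lemma with $s$ a large multiple of $n\eta$, which is allowed if $\varepsilon_0$ is small. With probability tending to one, a renewal occurs within $O(n\eta)$ layers. At this renewal no outlier survives, and the disc is within $O(\eta)$ of $\mathbb D$.

Start the chain of Sec. 4 there, with $\nu_0=n(1+O(\eta))$ and $d_0=O(\eta)$. Then (18) holds with $\nu_0$ in place of $n$, and (19) acquires the extra term $d_0$. Gronwall's inequality gives the stated bound. If $n_0=o(n^{1/4})$, then $\eta=o(n^{-1/2})$, and the proof of Theorem 2(c) applies without change. □

### 5.2. Statistical estimation

Suppose $f$ has the symmetry in Proposition 1(b), and the data are translated by an unknown vector. Then $W(r)\equiv0$, and the peeling centers estimate that vector. By Theorem 2, stopping at a fixed radius in $(0,1)$ gives an asymptotically normal estimator with error of order $n^{-1/2}$. Peeling to the end costs a factor of order $\sqrt{\log n}$.

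For the uniform density, $b\equiv0$, and the covariance in Theorem 2(b) is $\pi\sigma^2\log(1/r)\,I$. The rescaled center therefore performs a planar Brownian motion in the time $\log(1/r)$. Each halving of the radius adds the same amount of error, which explains the logarithm in Theorem 2(c).

## 6. Conclusions

For balanced densities on a disc, the outlier detection procedure of Datta and Parui has a deterministic limit shape and Gaussian fluctuations. It also recovers from a small proportion of outliers placed outside the disc independently of the data. The procedure is not monotone, and the proof rests instead on an energy inequality that forces the circles to become nested again and again.

Several questions remain open. We have no closed form for $v$ or $\sigma$. Unbalanced densities, other supports and untruncated Gaussian samples are not covered. Neither are higher dimensions: for a constant profile in dimension $d$, the analogue of Lemma 1 needs the mean of the contact normals to have length below $1/d$, and for $d\ge3$ geometry alone does not guarantee this.
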